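# Power Diagrams and Least-Squares Assignments: One Short Proof for Point Sets and Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aurenhammer, Hoffmann, and Aronov showed that least-squares assignments to finitely many sites with prescribed capacities exist and are exactly the assignments induced by power diagrams. We give a short, self-contained proof in which one argument covers both finite point sets, with integer capacities, and probability densities of bounded support, up to null sets. The set to be assigned is cut into pieces, and a site that receives too much lowers its weight on one piece at a time, in rotation. This process, a variant of known auction procedures, terminates, and a limit over finer steps gives the desired diagram. No duality, differentiation, or matching theory is used.

**Key Words.** Power diagrams, Least-squares assignments, Capacity constraints, Auctions.

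## 1. Introduction

This note gives a simpler proof of the equivalence between power diagrams and constrained least-squares assignments, the main theorem of Aurenhammer, Hoffmann, and Aronov [1].

Suppose that a finite point set, or a continuous mass, is to be shared among given *sites*. A *constrained least-squares assignment* gives each site a prescribed amount, its *capacity*, at the least total squared distance. A *power diagram* shares the mass by a pointwise rule: each site has a weight, and each point goes to a site for which squared distance minus weight is smallest. The theorem says that both methods produce the same assignments. Its whole difficulty is to find weights that meet given capacities.

The two cases are usually proved by different means. For densities, [1] combines an exchange argument, a compactness argument for polyhedral partitions, and a criterion for recognizing power diagrams. For finite sets it analyzes an augmenting-path algorithm. Geiß, Klein, Penninger, and Rote [7] simplified the continuous case by minimizing the sum of the squared capacity errors.

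The shortest complete proof we know of also has two parts. For densities, one shows that the concave dual function, which already appears in Section 5 of [1], attains its maximum, and computes its first variation there; see [10]. For finite sets this yields only a fractional assignment, so a combinatorial argument must be added. One may use Hall's theorem or the integrality of the transportation polytope. Alternatively, one starts from an optimal assignment, rules out negative cycles, and takes shortest-path lengths as weights, as in Rockafellar's construction [12]. For the connection between linear programming and power diagrams, see Brieden and Gritzmann [4].

We replace both parts by one process with one kind of step. It involves no auxiliary optimization problem and no graph, and it needs no special treatment of degenerate point sets or zero capacities. The only facts from analysis that we use are the intermediate value theorem, the Bolzano–Weierstrass theorem, and elementary properties of the integral.

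The ideas behind the process come from earlier work. The closest is the salary adjustment of Crawford and Knoer [6] and Kelso and Crawford [8], in which every firm–worker pair has its own price, prices move in small steps, and the step size is finally sent to zero. The approximate optimality condition (2) below, and the bound on prices obtained from a site that has never changed its price, are those of Bertsekas's auction algorithm [3]. Walsh and Dieci [13] extended auctions to real-valued masses. The rotation acts like the admission cutoffs of Azevedo and Leshno [2]. For densities, monotone adjustment of single weights goes back to Oliker and Prussner [11] and Caffarelli, Kochengin, and Oliker [5]. Mérigot and Thibert [10] point out its similarity to the auction, but analyze the two separately. Our contribution is to let a step act on one *piece* of the set. This bounds the mass that a step can move, whether the piece is a point or a slab, and so one argument proves the whole theorem.

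Section 2 contains the proof. Section 3 records the resulting partition theorems.

## 2. The Equivalence Theorem

Let $S$ be a finite, nonempty set of sites in $\mathbb{E}^d$, and let $X\subset\mathbb{E}^d$ be a bounded, nonempty Borel set with a finite measure $\mu$. A *capacity function* is a map $c\colon S\to[0,\infty)$ with $\sum_s c(s)=\mu(X)$. The theorem concerns two cases.

- *Finite case:* $X$ is finite, $\mu$ counts points, and capacities are integers.
- *Continuous case:* $\mu$ is a probability measure with a density.

The second case includes the setting of [1], where $X=[0,1]^d$ and the density is continuous and nonvanishing.

An *assignment* is a measurable map $A\colon X\to S$. With $\delta$ denoting Euclidean distance, its *capacities* and its *value* are

$$c_A(s)=\mu(A^{-1}(s)),\qquad Q(A)=\int_X\delta^2(x,A(x))\,d\mu .$$

A *least-squares assignment subject to $c$* minimizes $Q$ among the assignments with $c_A=c$.

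For a vector $W=(w(s))_{s\in S}$ of real weights, put

$$\mathrm{pow}_W(x,s)=\delta^2(x,s)-w(s).$$

The *power diagram* of $W$ consists of the closed regions

$$reg_W(s)=\{x \mid \mathrm{pow}_W(x,s)\le \mathrm{pow}_W(x,t)\text{ for all }t\in S\}.$$

Two regions can meet only within a hyperplane, since $\mathrm{pow}_W(x,s)-\mathrm{pow}_W(x,t)$ is a nonconstant affine function of $x$ for $s\ne t$. An assignment $A$ is *induced* by $W$ if $x\in reg_W(A(x))$ for all $x\in X$. As in [1], a point lying in several regions may go to any one of them.

**THEOREM 1** [1]. *In both the finite and the continuous case, the following hold.*

(a) *An assignment induced by a power diagram is a least-squares assignment subject to its own capacities.*

(b) *For every capacity function $c$, a least-squares assignment subject to $c$ exists. Moreover, there is a weight vector that induces every such assignment (in the continuous case, up to a set of $\mu$-measure zero).*

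We begin with the easy direction, whose proof is that of [1].

**LEMMA 1.** *Let $A$ be induced by $W$, and let $B$ be an assignment with $c_B=c_A$. Then $Q(B)\ge Q(A)$, with equality only if $x\in reg_W(B(x))$ for $\mu$-almost all $x$.*

PROOF. Both $w(A(x))$ and $w(B(x))$ have integral $\sum_s c_A(s)w(s)$. Hence

$$Q(B)-Q(A)=\int_X\bigl(\mathrm{pow}_W(x,B(x))-\mathrm{pow}_W(x,A(x))\bigr)\,d\mu .$$

The integrand is nonnegative, and it vanishes exactly where $x\in reg_W(B(x))$. □

For the converse we first allow small errors. Fix a number $D$ with $\delta^2(x,s)\le D$ for all $x\in X$ and $s\in S$.

**LEMMA 2.** *Let $c$ be a capacity function, let $\varepsilon,\eta>0$, and let $X$ be partitioned into pieces $X_1,\dots,X_m$ of measure at most $\eta$. Then there are an assignment $A$ and a vector $W$ of weights in $[-D-\varepsilon,0]$ such that, for all $s\in S$ and $x\in X$,*

$$c_A(s)<c(s)+\eta, \tag{1}$$

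$$\mathrm{pow}_W(x,A(x))\le \mathrm{pow}_W(x,s)+\varepsilon. \tag{2}$$

PROOF. Give each piece $X_j$ its own weight vector $W_j=(w_j(s))_{s\in S}$, initially zero. At all times, let $A$ send each $x\in X_j$ to the site minimizing $\mathrm{pow}_{W_j}(x,\cdot)$, with ties broken by a fixed order of $S$.

As long as (1) fails for some site, let one such site take a *step*: it lowers its weight on one piece by $\varepsilon$. Each site uses the pieces in the rotation $X_1,\dots,X_m,X_1,\dots$, so that we always have

$$w_m(s)-\varepsilon\le w_j(s)\le w_m(s)\qquad\text{for all } j \text{ and } s. \tag{3}$$

A step of $s$ only moves points away from $s$, and only points of one piece. So $s$ keeps measure at least $c(s)$, and the other sites lose nothing. Thus *a site $u$ with $c_A(u)<c(u)$ has never taken a step*, and all its weights are zero.

Whenever a site $s$ is about to step, such a site $u$ exists, because $c_A(s)>c(s)$ while $c_A$ and $c$ have the same sum. Pick a point $x$ assigned to $s$, say $x\in X_j$. Then

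$$-w_m(s)\le -w_j(s)\le \mathrm{pow}_{W_j}(x,s)\le \mathrm{pow}_{W_j}(x,u)=\delta^2(x,u)\le D .$$

So $w_m(s)$ never drops below $-D-\varepsilon$. By (3) all weights stay bounded, and hence the process stops. At that moment (1) holds. Put $W=W_m$. For $x\in X_j$ and any site $s$, (3) gives

$$\mathrm{pow}_{W}(x,A(x))\le\mathrm{pow}_{W_j}(x,A(x))\le\mathrm{pow}_{W_j}(x,s)\le\mathrm{pow}_{W}(x,s)+\varepsilon .\qquad\square$$

PROOF OF THEOREM 1. Lemma 1 gives (a). It also gives (b), once we have an induced assignment $A$ with $c_A=c$. Since $c_A$ and $c$ have the same sum, $c_A\le c$ suffices.

For $k=1,2,\dots$, apply Lemma 2 with $\varepsilon=1/k$. In the finite case the pieces are the single points, and $\eta=1$. In the continuous case they are $k$ parallel slabs of measure $\eta=1/k$, which exist by the intermediate value theorem. We obtain assignments $A^k$ and bounded weight vectors $W^k$. Pass to a subsequence along which $W^k$ converges, say to $W$. Taking limits in (2) shows that

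$$A^k(x)=s\ \text{ for infinitely many }k\quad\Longrightarrow\quad x\in reg_W(s). \tag{4}$$

In the finite case, some assignment $A$ occurs infinitely often among the $A^k$. It is induced by $W$, by (4), and $c_A\le c$ by (1), since capacities are integers.

In the continuous case, let $A$ be any assignment induced by $W$. Almost every $x$ lies in only one region, and then (4) forces $A^k(x)=A(x)$ for all large $k$. Bounded convergence and (1) give $c_A(s)=\lim_k c_{A^k}(s)\le c(s)$ for every site $s$. □

A small example shows why the pieces are needed. Take two sites of capacity 1 and two points on their bisector. If the points always saw the same weights, the fixed tie-breaking order would keep them together, and the sites would pass them back and forth forever. With the rotation, the first step separates them.

## 3. Partition Theorems

In the continuous case the overlaps of the regions have measure zero, so the theorem can be stated in terms of the regions alone.

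**COROLLARY 1** [1]. *For any finite set $S$ of sites, any probability measure $\mu$ with a density of bounded support, and any capacity function $c$, there are weights $W$ with $\mu(reg_W(s))=c(s)$ for all $s\in S$. In particular, a power diagram of $S$ can cut the unit cube into parts of any prescribed volumes that sum to 1.*

Likewise, a power diagram of $S$ can split a finite point set into clusters of any prescribed sizes with the right total, provided that boundary points may be distributed among the regions containing them. If the points have unequal masses, exact capacities may be unattainable, but the same proof bounds the excess.

**COROLLARY 2.** *Let $X$ be a finite set of points with positive masses at most $\eta$, and let $c$ be a real-valued capacity function. Then some power diagram of $S$ induces an assignment that gives each site $s$ a mass less than $c(s)+\eta$.*

PROOF. Apply Lemma 2 with single points as pieces and $\varepsilon=1/k$, and pass to a subsequence along which the weights converge. An assignment that occurs infinitely often satisfies (1), and by (4) it is induced by the limit weights. □

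Bounds of this kind are usually obtained by rounding a basic solution of a linear program, as in Lenstra, Shmoys, and Tardos [9].

## 4. Concluding Remarks

The proof uses little about squared distances. It remains valid if $\delta^2(x,s)$ is replaced by any measurable cost $f(x,s)$ with values in $[0,D]$. In the continuous case one must then assume that the sets $\{x\mid f(x,s)-f(x,t)=\gamma\}$, for $s\ne t$ and real $\gamma$, have measure zero. This covers additively weighted Voronoi diagrams with null bisectors, as studied in [7].

The process of Lemma 2 takes at most $m|S|(D/\varepsilon+2)$ steps, but the exact weights arise only as a limit. It therefore does not replace the exact algorithm of [1]. We leave open whether a suitable schedule for $\varepsilon$, together with a geometric choice of pieces, makes it competitive in practice.
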